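# 1 MORSE INDICES AND MULTIPLICITIES FOR p-LAPLACIAN EIGENPROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1.1 INTRODUCTION

An eigenfunction of a linear, self-adjoint elliptic operator records the position of its eigenvalue in the spectrum. Auchmuty, 2001, expressed this through an unconstrained functional whose nonzero critical points are eigenfunctions. Each has a finite Morse index, which counts the smaller eigenvalues, and the critical points belonging to one eigenvalue form a finite-dimensional sphere. No minimax construction is needed.

Such a theory would be particularly useful for the nonlinear problem

$$-\Delta_pu=-\operatorname{div}(|\nabla u|^{p-2}\nabla u)=\lambda b|u|^{p-2}u,\qquad u\in W_0^{1,p}(\Omega),\tag{1.1}$$

on a bounded open set $\Omega\subset\mathbb R^n$. Minimax methods give a sequence of eigenvalues $\lambda_j$ of order $j^{p/n}$; see García Azorero and Peral, 1988 and Friedlander, 1989. They say nothing about any eigenfunctions that they miss. When $p>2$, however, every eigenfunction $u$ has a Morse index $i(u)$. This paper shows that the behavior of the index changes completely at $p=n$. Throughout, $p>2$ and $n\ge2$.

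Suppose that $p>n$ and that $b$ is measurable and lies between two positive constants. We prove that every eigenfunction, on every bounded open set, obeys the Weyl-type bound

$$i(u)\le C|\Omega|\lambda^{n/p}.$$

The exponent is optimal. Every eigenvalue also has finite multiplicity, in the sense that its set of eigenfunctions embeds in $\mathbb R^N$ with $N\le C|\Omega|\lambda^{n/p}$.

When $2<p\le n$, we construct a bounded connected open set on which (1.1), with $b=1$, has an eigenfunction of *infinite* Morse index. Thus, for $p>2$, the index is finite for all eigenfunctions on all bounded domains if and only if $p>n$.

In the other direction, when $b=1$ and $\partial\Omega$ is smooth, we prove that $\lambda\le C(1+i(u))^p$ for all $p>2$. This exponent is not claimed to be optimal.

The difficulty is that the second variation has the weights $|\nabla u|^{p-2}$ and $|u|^{p-2}$, which may vanish together. Morse theory for nondegenerate operators was developed by Cingolani and Vannella, 2003. For positive solutions of degenerate equations, the linearization was analyzed by Takáč, 2002, Aftalion and Pacella, 2004, Damascelli and Sciunzi, 2004 and Castorina, Esposito and Sciunzi, 2011. There the right hand side of the equation does not vanish at the critical points. For sign-changing eigenfunctions I know of no general bound on the index, and of no bound on multiplicity other than in terms of the genus. Our arguments do not use unique continuation.

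Section 1.2 introduces the functional. Section 1.3 proves weighted inequalities whose constants are independent of the solution, and section 1.4 deduces the upper bounds. The example of infinite index is built in section 1.5. Section 1.6 bounds the eigenvalue by the index.

## 1.2 THE FUNCTIONAL AND ITS SECOND VARIATION

The standing conditions are:

(E1): $\Omega$ is a bounded open subset of $\mathbb R^n$, $n\ge2$, and $2<p<\infty$.

(E2): $b$ is measurable and $0<b_0\le b\le b_1$ on $\Omega$.

Functions in $W_0^{1,p}$ are extended by zero. For $\mu>0$, define

$$\mathcal G(u;\mu)=\frac1p\int\big(|\nabla u|^p-\mu b|u|^p\big)+\frac1{2p}\Big(\int b|u|^p\Big)^2 .$$

This is of class $C^2$ on $W_0^{1,p}(\Omega)$. For $p=2$ it is the functional of Auchmuty, 2001, section 1.8, for the Laplacian.

Given a solution $u$ of (1.1), write

$$s=|\nabla u|,\qquad \sigma=s^{p-2}\nabla u,\qquad A=s^{p-2}I+(p-2)s^{p-4}\nabla u\otimes\nabla u,$$

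with $A=0$ where $s=0$. Then $s^{p-2}I\le A\le(p-1)s^{p-2}I$ and $A\nabla u=(p-1)\sigma$. Put

$$Q_u(h,g)=\int A\nabla h\cdot\nabla g-(p-1)\lambda\int b|u|^{p-2}hg,\qquad Q_u(h)=Q_u(h,h).$$

The *Morse index* $i(u)$ is the supremum of the dimensions of the subspaces of $W_0^{1,p}(\Omega)$ on which $Q_u$ is negative definite. It is unchanged by dilations and by multiplying $u$ by a nonzero constant.

**Lemma 1.2.1** *Assume (E1)-(E2). The nonzero critical points of $\mathcal G(\cdot;\mu)$ are the eigenfunctions of (1.1) with $0<\lambda<\mu$ and $\int b|u|^p=\mu-\lambda$. The Hessian at such a point has index $i(u)$.*

PROOF: The Euler equation is (1.1) with $\lambda=\mu-\int b|u|^p$, and testing with $u$ gives $\lambda>0$. The Hessian is $Q_u(h)+p\,\ell(h)^2$, where $\ell(h)=\int b|u|^{p-2}uh$. By (1.1), $Q_u(u,\cdot)=0$. Since $\ell(u)>0$, both forms have the index of their common restriction to $\ker\ell$. □

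We use the following facts about weak solutions of $-\Delta_pu=V|u|^{p-2}u$ with $V$ bounded.

(R1): On a ball $B_{2r}$ where $r^p|V|\le1$, one has $\sup_{B_r}|u|^q\le Cr^{-n}\int_{B_{2r}}|u|^q$ for each $q>0$. Nonnegative solutions obey Harnack's inequality (Trudinger, 1967). Solutions obey interior $C^{1,\alpha}$ estimates in terms of $\sup|u|$ (DiBenedetto, 1983). They are $C^{1,\alpha}$ up to any smooth part of the boundary on which they are constant (Lieberman, 1988).

(R2): $\sigma\in W^{1,2}_{\rm loc}$ (Cianchi and Maz'ya, 2018). Consequently $u\in W^{2,2}_{\rm loc}$ on the open set $\{s>0\}$.

## 1.3 WEIGHTED INEQUALITIES FOR SIGN-CHANGING SOLUTIONS

Dilating $\Omega$ by the factor $(\lambda b_1)^{1/p}$ turns (1.1) into

$$-\Delta_pu=V|u|^{p-2}u,\qquad b_0/b_1\le V\le1,\qquad u\in W_0^{1,p}(\Omega).\tag{1.2}$$

In this section and the next, $p>n$, and $c,C$ depend only on $n$, $p$ and $b_1/b_0$. Let

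$$\rho=s+|u|,\qquad \|h\|_u^2=\int\big(s^{p-2}|\nabla h|^2+|u|^{p-2}h^2\big).$$

On $\{s>0\}$, let $H=D^2u$ and define

$$\mathcal H=s^{p-2}\rho^{-p/2}|H|,\qquad m=s^{p-1}\rho^{-p/2}.$$

Set $\mathcal H=m=0$ elsewhere. Integrands containing powers of $\rho$ are taken to be zero where $\rho=0$.

The first lemma rests on a Bochner-type identity. For $p$-harmonic functions, the pointwise inequality in (1.3) is a case of one due to Sarsa, 2022.

**Lemma 1.3.1** *Assume $p>n$ and $u$ solves (1.2). Then*

$$\int(\mathcal H^2+\rho^{p-2})h^2\le C\|h\|_u^2\quad\text{for all }h\in C_c^\infty(\Omega).$$

PROOF: Let $\mathcal I=\int(s^{p-2}|\nabla h|^2+\rho^{p-2}h^2)$. On $\{s>0\}$ put $\nu=\nabla u/s$, $a=H\nu\cdot\nu$ and $\beta=H\nu-a\nu$. Let $M$ be the compression of $H$ to $\nu^\perp$ and let $t=\operatorname{tr}M$. By (1.2), the function $g=(p-1)a+t$ obeys $|g|\le|u|^{p-1}s^{2-p}$.

The field

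$$Y=H\nabla u-(\Delta u)\nabla u=s(\beta-t\nu)$$

has distributional divergence $|H|^2-(\Delta u)^2$, as mollifying $u$ shows. Since $\nabla s=\beta+a\nu$,

$$Y\cdot\nabla s=s(|\beta|^2-at)=s\big(|\beta|^2+(p-1)a^2-ag\big)\ge-sg^2,$$

and

$$s^{4-p}\operatorname{div}(s^{p-4}Y)=(p-2)|\beta|^2+|M|^2-\frac{t^2}{p-1}-\frac{p-2}{p-1}\,gt\ \ge\ c|H|^2-Cg^2.\tag{1.3}$$

The last step uses $t^2\le(n-1)|M|^2$. It is the only place where $p>n$ is needed.

Let $\theta=\big((s-\epsilon)_+/\rho\big)^p$, regarded as a function of $s$ and $u$. It obeys

$$\theta\le(s/\rho)^p,\qquad 0\le s\theta_s\le p(s/\rho)^p,\qquad s|\theta_u|\le p\theta .$$

The function $\theta h^2$ is bounded, lies in $W^{1,2}$ and has compact support in $\{s>0\}$. Multiply (1.3) by $s^{p-4}\theta h^2$ and integrate by parts. Using $\theta_s\ge0$ and $|Y|\le Cs|H|$, we obtain

$$c\int\theta s^{p-4}|H|^2h^2\le C\int(s/\rho)^ps^{p-4}g^2h^2+C\int\theta s^{p-3}|H||h|\,(|h|+|\nabla h|).$$

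The first integrand on the right is at most $\rho^{p-2}h^2$. Apply Young's inequality to the second and let $\epsilon\to0$. Then

$$\int\mathcal H^2h^2\le C\mathcal I.\tag{1.4}$$

It remains to prove that $\mathcal I\le C\|h\|_u^2$. Let $\rho_\epsilon=\max(s,\epsilon)+|u|$ and test (1.2) with $uh^2\rho_\epsilon^{-2}$. Test functions in $W^{1,2}$ with compact support are allowed because $\sigma$ is continuous. This gives

$$\int s^p\rho_\epsilon^{-2}h^2=\int V|u|^p\rho_\epsilon^{-2}h^2-2\int uh\rho_\epsilon^{-2}\,\sigma\cdot\nabla h+2\int uh^2\rho_\epsilon^{-3}\,\sigma\cdot\nabla\rho_\epsilon .$$

Each integrand on the right is bounded by

$$C\,|u|\rho^{p/2-2}|h|\,\big(\rho^{p/2-1}|h|+s^{p/2-1}|\nabla h|+\mathcal H|h|\big).$$

Let $\epsilon\to0$ and use (1.4) to find

$$\int s^p\rho^{-2}h^2\le C\Big(\int u^2\rho^{p-4}h^2\Big)^{1/2}\mathcal I^{1/2}.$$

Now $\rho^{p-2}\le C(s^p\rho^{-2}+|u|^{p-2})$, while $u^2\rho^{p-4}\le\eta\rho^{p-2}+C_\eta|u|^{p-2}$ for each $\eta>0$. Taking $\eta$ small yields $\mathcal I\le C\|h\|_u^2+\frac12\mathcal I$. □

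Multiplication by $m$ therefore converts the degenerate energy into an ordinary Dirichlet integral. The second part of the next lemma controls the set where $m$ is too small to detect $h$.

**Lemma 1.3.2** *Assume $p>n$, $u$ solves (1.2) and $h\in W_0^{1,p}(\Omega)$. Then*

*(i) $mh\in H_0^1(\Omega)$ and $\|mh\|_{H^1}\le C\|h\|_u$, and*

*(ii) for $0<\delta<1/2$,*

$$\int_{\{s<\delta^2|u|\}}|u|^{p-2}h^2\le\frac{C}{\log(1/\delta)}\,\|h\|_u^2 .$$

PROOF: The seminorm $\|\cdot\|_u$ is continuous on $W_0^{1,p}(\Omega)$, so we may assume that $h\in C_c^\infty(\Omega)$.

(i) The function $m$ is continuous and $m^2\le s^{p-2}$. On $\{s>0\}$ it obeys $|\nabla m|\le C(\mathcal H+\rho^{p/2-1})$. By lemma 1.3.1, the functions $(m-\epsilon)_+h$ are bounded in $H_0^1$ by $C\|h\|_u$. Let $\epsilon\to0$.

(ii) Let $\tau=\max(s,\epsilon)/|u|$. Let $G=1$ where $\tau\le\delta^2$, let $G=0$ where $\tau\ge\delta$, and let $G$ be affine in $\log\tau$ in between. On the support of $G$ we have $|u|\ge\epsilon/\delta$ and $s\le\delta|u|$, so $\rho\le2|u|$. Testing (1.2) with $Gh^2/u$ gives

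$$\int V|u|^{p-2}Gh^2\le2\int\frac{Gh}{u}\,\sigma\cdot\nabla h+\int\frac{h^2}{u}\,\sigma\cdot\nabla G .$$

The first term on the right is at most $\delta\int s^{p-2}(h^2+|\nabla h|^2)$. In the second,

$$\frac{|\sigma||\nabla G|}{|u|}\le\frac{C}{\log(1/\delta)}\big(\rho^{p/2-1}\mathcal H+\rho^{p-2}\big).$$

Use lemma 1.3.1 and $V\ge b_0/b_1$, then let $\epsilon\to0$. □

## 1.4 FINITE INDEX AND FINITE MULTIPLICITY WHEN p > n

Write $q=(p-2)/2$. The following lemma will be applied both to negative directions of $Q_u$ and to differences of eigenfunctions.

**Lemma 1.4.1** *Assume $p>n$, $u$ and $v$ solve (1.2), $h\in W_0^{1,p}(\Omega)$ and $f\in L^2(\Omega)$. Suppose that, for some $K$,*

$$fh\ge0,\qquad |f|\le K(|u|^q+|v|^q)|h|,\qquad \|h\|_u+\|h\|_v\le K\|f\|_2 .$$

*Then there is a constant $\Lambda$, depending only on $K,n,p$ and $b_1/b_0$, such that $\|f\|_2\le\Lambda\|Pf\|_2$. Here $P$ is the spectral projection of the Dirichlet Laplacian on $\Omega$ for the interval $[0,\Lambda]$.*

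PROOF: Constants in this proof may depend on $K$. Let $m_u,m_v$ be the multipliers associated with $u,v$, and put $g=(m_u+m_v)h$. Then $fg\ge0$, and lemma 1.3.2(i) gives $g\in H^1_0(\Omega)$ with $\|g\|_{H^1}\le C\|f\|_2$.

Where $|\nabla u|\ge\delta^2|u|$ we have $|u|^q\le C_\delta m_u$, and similarly for $v$. By lemma 1.3.2(ii), $\delta$ can be fixed so that

$$|f|\le C|g|+r\qquad\text{with}\qquad\|r\|_2\le\tfrac12\|f\|_2 .$$

Multiply by $|f|$ and integrate. Then

$$\|f\|_2^2\le C\int fg\le C\|Pf\|_2\|g\|_2+C\Lambda^{-1/2}\|f\|_2\|\nabla g\|_2 .$$

For large $\Lambda$ the last term is at most $\frac12\|f\|_2^2$, and the result follows. □

**Theorem 1.4.2** *Assume (E1)-(E2) and $p>n$. There are constants $\Lambda$ and $C$, depending only on $n,p$ and $b_1/b_0$, with the following property. Let $\lambda$ be an eigenvalue of (1.1). Let $P$ be the spectral projection of the Dirichlet Laplacian on $\Omega$ for $[0,\Lambda(\lambda b_1)^{2/p}]$, and let $N$ be its rank. Then*

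*(i) $N\le C|\Omega|(\lambda b_1)^{n/p}$,*

*(ii) $i(u)\le N$ for every eigenfunction $u$ belonging to $\lambda$, and*

*(iii) any two eigenfunctions $u,v$ belonging to $\lambda$ obey*

$$\big\||u|^qu-|v|^qv\big\|_2\le\Lambda\,\big\|P(|u|^qu-|v|^qv)\big\|_2 .$$

*In particular, the set of these eigenfunctions, with the topology of $L^p$, is homeomorphic to a subset of $\mathbb R^N$.*

PROOF: Each statement is invariant under dilation, so we may work with (1.2).

(i) The $j$-th Dirichlet eigenvalue of the Laplacian is at least $c_n(j/|\Omega|)^{2/n}$; see Li and Yau, 1983.

(ii) If $Q_u(h)<0$, then $f=|u|^qh$ is nonzero and $\|h\|_u^2\le p\|f\|_2^2$. Lemma 1.4.1, with $v=u$, gives $Pf\ne0$. So the linear map $h\mapsto P(|u|^qh)$ is injective on every subspace where $Q_u$ is negative definite.

(iii) Put $h=u-v$ and $f=|u|^qu-|v|^qv$. For $r>0$ and vectors $x,y$,

$$\tfrac12(|x|^r+|y|^r)|x-y|^2\le(|x|^rx-|y|^ry)\cdot(x-y)\le(r+1)(|x|^r+|y|^r)|x-y|^2 .$$

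With $r=q$, this shows that $fh\ge0$ and that $|f|$ is comparable to $(|u|^q+|v|^q)|h|$. Subtract the equations for $u$ and $v$, test with $h$, and take $r=p-2$. This gives $\|h\|_u+\|h\|_v\le C\|f\|_2$, so lemma 1.4.1 applies.

The last assertion holds because $u\mapsto|u|^qu$ is a homeomorphism from $L^p$ onto $L^2$. □

Part (iii) provides determining modes, in the sense of Foias and Prodi, 1967, for the function $|u|^qu$.

## 1.5 EIGENFUNCTIONS OF INFINITE INDEX WHEN 2 < p ≤ n

In this section $2<p\le n$, so $n\ge3$, and the equation is

$$-\Delta_pu=\lambda|u|^{p-2}u.\tag{1.5}$$

Negative directions will be produced in arbitrarily small balls. A ring of small sources with alternating signs creates a solution that decays very rapidly, so a cutoff around the ring costs little in $Q_u$. The sources are then fed through thin tubes. Test functions can avoid the sources because points have zero $p$-capacity. They can avoid the tubes because segments have zero $2$-capacity.

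Let $\mathcal W$ be the open wedge in which the polar angle of $(x_1,x_2)$ lies in $(-\pi/2k,\pi/2k)$. Let $\Gamma$ be the group of order $2k$ generated by the reflections in its walls. A function is *odd* if $u\circ g=(\det g)u$ for all $g\in\Gamma$.

Suppose that $O$ is open and $\Gamma$-invariant, and that an odd $u\in W^{1,p}(O)$ solves (1.5) in $O\cap\mathcal W$. Then $u$ solves (1.5) in $O$, since a test function may be replaced by its odd part, which vanishes on the walls. Also, Poincaré's inequality on circular arcs gives

$$\big\|\varphi/|x|\big\|_p\le\frac\pi k\|\nabla\varphi\|_p\qquad\text{for }\varphi\in W_0^{1,p}(\mathcal W).\tag{1.6}$$

**Lemma 1.5.1** *There is an integer $k=k(n,p)$ with the following property. Let $B$ be an open ball of radius $r$ centered on the $x_n$-axis, and let $0<\lambda\le r^{-p}$. Then there exist*

*(i) a closed ball $Z\subset B\cap\mathcal W$,*

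*(ii) an odd function $v\in W_0^{1,p}(B)\cap C(\mathbb R^n)$, positive in $B\cap\mathcal W$, which solves (1.5) in $B\setminus\Gamma Z$, and*

*(iii) a Lipschitz function $h$, with compact support in $B\setminus\Gamma Z$, such that $Q_v(h)<0$.*

PROOF: Center $B$ at the origin and let $D=B\cap\mathcal W$. Choose $\eta=\eta(k)$ so that $B(e_1,4\eta)\subset\mathcal W$. For $0<\tau<r/8$ and $0<a<\eta\tau/2$, put $y=\tau e_1$ and $Z=\overline{B(y,a)}$.

Let $v\ge0$ minimize $\int_D(|\nabla\varphi|^p-\lambda|\varphi|^p)$ among all $\varphi\in W_0^{1,p}(D)$ that equal $1$ on $Z$, and let $F$ be the minimum. When $k\ge7$, (1.6) shows that $v$ exists and that $\int_D|\nabla v|^p\le2F$. Its odd extension satisfies (ii), by (R1). Since $p\le n$, we have $F\to0$ as $a\to0$ with $\tau$ fixed.

Define

$$O=B_{3\tau}\setminus\Gamma\overline{B(y,2\eta\tau)},\qquad O'=B_{4\tau}\setminus\Gamma\overline{B(y,\eta\tau)},\qquad S=\sup_O|v|>0.$$

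Below, $c$ and $C$ are independent of $\tau$ and $a$, while $C_\tau$ is independent of $a$. By (R1),

$$\int_{O'}|v|^{p-2}\ge c\,\tau^nS^{p-2},\tag{1.7}$$

and $v\to0$ uniformly on $O'$ as $a\to0$.

Take a nonnegative $\zeta\in C_c^\infty(B(y,4\eta\tau))$ that equals $1$ on $B(y,3\eta\tau)$. Test the equation for $v$ with $v-\zeta$, and use the gradient estimate in $O$. This gives

$$F\le\int|\nabla v|^{p-1}|\nabla\zeta|\le C_\tau S^{p-1}.\tag{1.8}$$

Next we estimate the decay of $v$. Define $\gamma$ by $(\gamma-1)(p-2)=n+1$. Let $\xi=\chi|x|^\gamma$, where the cutoff $\chi$ vanishes on $B_{2\tau}$, equals $1$ outside $B_{3\tau}$, and obeys $|\nabla\chi|\le1/\tau$. Testing with $v\xi^p$ and using $\lambda^{1/p}\le1/|x|$ gives, with norms taken over $D$,

$$\|\xi\nabla v\|_p+\|\nabla(\xi v)\|_p\le C_p(\gamma+1)\big\|\xi v/|x|\big\|_p+C\tau^{\gamma-1}S,$$

where $C_p$ depends only on $p$. Fix $k\ge\max\{7,2\pi C_p(\gamma+1)\}$. By (1.6), the first term on the right is absorbed on the left. Hölder's inequality then yields

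$$\int_{B\setminus B_{r/2}}|\nabla v|^{p-2}\le C\tau^{n+1}S^{p-2}.\tag{1.9}$$

Let $\psi\in C_c^\infty(B)$ be a cutoff equal to $1$ on $B_{r/2}$, and put

$$h=\psi\,\min\{1,(2-4|v|)_+\}.$$

This is Lipschitz with compact support in $B\setminus\Gamma Z$, and it equals $1$ on $O'$ when $a$ is small. By (1.7)-(1.9),

$$\frac{Q_v(h)}{p-1}\le\int|\nabla v|^{p-2}|\nabla h|^2-\lambda\int|v|^{p-2}h^2\le S^{p-2}\big(C\tau^{n+1}+C_\tau S-c\lambda\tau^n\big).$$

Choose $\tau$ small, and then $a$ small. Since $S\to0$ as $a\to0$, the right side becomes negative. □

The *first eigenvalue* of a bounded connected open set $G$ is the minimum of $\|\nabla\varphi\|_p^p$ over $\varphi\in W_0^{1,p}(G)$ with $\|\varphi\|_p=1$. A nonnegative minimizer is a *first eigenfunction*, and it is positive in $G$.

The next lemma approximates a positive subsolution by first eigenfunctions. It uses the device of Cioranescu and Murat, 1982, in which small holes imitate an absorption term; see Ansini and Braides, 2002 for nonlinear energies. We prove the version needed here.

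**Lemma 1.5.2** *Let $p\le n$, let $G$ be bounded, connected and open, and let $U\in W_0^{1,p}(G)$ be positive and locally Lipschitz in $G$. Suppose that $\alpha=\Delta_pU+\lambda U^{p-1}$ is a nonnegative measure in $G$. Then there are finite unions $K_j\subset G$ of disjoint closed balls, lying within distance $1/j$ of $\operatorname{supp}\alpha$, such that the first eigenvalues of $G\setminus K_j$ converge to $\lambda$ and the first eigenfunctions converge to $U/\|U\|_p$ in $L^p$.*

PROOF: Let $\omega=U^{1-p}\alpha$. Testing $\alpha$ with cutoffs shows that $\omega(B_t)\le Ct^{n-1}$ locally in $G$. For such measures, $W^{1,p}$ embeds continuously in $L^p(\omega)$ on each cube compactly contained in $G$; see Maz'ya, 2011, section 1.4. Define

$$\mathcal F(\varphi)=\int|\nabla\varphi|^p+\int|\varphi|^p\,d\omega .$$

*Step 1: the limit problem.* Given $0\le\varphi\in W_0^{1,p}(G)$, take $\psi_l\in C_c^\infty(G)$ converging to $\varphi$, and put $\varphi_l=\min(\varphi,\psi_l^+)$. Then $\varphi_l\to\varphi$ in $W^{1,p}$. The Picone expression of Allegretto and Huang, 1998,

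$$L(\varphi)=|\nabla\varphi|^p+(p-1)\frac{\varphi^p}{U^p}|\nabla U|^p-p\frac{\varphi^{p-1}}{U^{p-1}}|\nabla U|^{p-2}\nabla U\cdot\nabla\varphi,$$

is nonnegative by convexity, and vanishes only where $\nabla(\varphi/U)=0$. Testing $\alpha$ with $\varphi_l^p/U^{p-1}$ gives $\int L(\varphi_l)=\mathcal F(\varphi_l)-\lambda\|\varphi_l\|_p^p$. By Fatou's lemma,

$$\mathcal F(\varphi)\ge\lambda\|\varphi\|_p^p,\quad\text{with equality only if $\varphi$ is a multiple of }U.\tag{1.10}$$

When $\varphi=U$, the $\varphi_l$ are Lipschitz and

$$\int\varphi_l^p\,d\omega\le\int\varphi_l\,d\alpha=\lambda\int U^{p-1}\varphi_l-\int|\nabla U|^{p-2}\nabla U\cdot\nabla\varphi_l .$$

In this case, therefore, $\limsup\mathcal F(\varphi_l)\le\lambda\|U\|_p^p$.

*Step 2: the holes.* Take a grid of half-open cubes of side $\epsilon_j<1/(2j\sqrt n)$. Mark each cube $R$ that meets $\{x\in G:\operatorname{dist}(x,\partial G)\ge1/j\}$ and has $\omega(R)>0$. Let $D_R$ be the concentric ball of radius $\epsilon_j/3j$, and let $\varphi_R$ denote the mean of $\varphi$ over $\partial D_R$. The embedding above, Poincaré's inequality and scaling give

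$$\int_R|\varphi-\varphi_R|^p\,d\omega\le C_j\epsilon_j^{p-1}\int_R|\nabla\varphi|^p,\tag{1.11}$$

with $C_j$ independent of $\epsilon_j$. Choose $\epsilon_j$ so that $C_j\epsilon_j^{p-1}\le1/j$.

Since $p\le n$, there is a concentric closed ball $K_R\subset D_R$ whose $p$-capacity relative to $D_R$ is exactly $\omega(R)$. Let $K_j$ and $D_j$ be the unions of the $K_R$ and of the $D_R$. Then $|D_j|\to0$ and $G\setminus K_j$ is connected. Denote its first eigenvalue by $\lambda_j$ and a first eigenfunction by $u_j$.

*Step 3: convergence.* Let $w_j$ vanish on $K_j$, equal $1$ off $D_j$, and be $p$-harmonic in between. Then $\int_{D_R}|\nabla w_j|^p=\omega(R)$. For Lipschitz $\varphi$ with compact support in $G$, it follows that $\|\nabla(\varphi w_j)\|_p^p\to\mathcal F(\varphi)$ and that $\varphi w_j\to\varphi$ in $L^p$. Step 1 now gives $\limsup\lambda_j\le\lambda$.

Suppose that a subsequence of $u_j$ converges weakly in $W_0^{1,p}(G)$ to $u$, so that $\|u\|_p=1$. As $|D_j|\to0$, the fields $1_{G\setminus D_j}\nabla u_j$ converge weakly to $\nabla u$. Averaging over spheres lowers the energy, so

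$$\int_{D_R}|\nabla u_j|^p\ge\omega(R)\,|(u_j)_R|^p .$$

By (1.11) and weak lower semicontinuity in $L^p_{\rm loc}(\omega)$, the lower limit of the sum of these terms is at least $\int u^p\,d\omega$. Hence $\mathcal F(u)\le\liminf\lambda_j\le\lambda$. The conclusion follows from (1.10). □

**Theorem 1.5.3** *Assume $2<p\le n$. There is a bounded connected open set $\Omega\subset\mathbb R^n$ on which (1.1), with $b=1$, has an eigenfunction of infinite Morse index.*

PROOF: Take $k$ from lemma 1.5.1, and let $\Omega_0=\{|x|<1,\ x_n<0\}$. We construct $\Gamma$-invariant open subsets $\Omega_N$ of the unit ball. Each agrees with $\Omega_0$ near the origin, and each $G_N=\Omega_N\cap\mathcal W$ is connected. Let $\lambda_N$ be the first eigenvalue of $G_N$, and let $u_N$ be the odd extension of a first eigenfunction. We also construct numbers $c_l>0$ and Lipschitz functions $h_1,\dots,h_N$, with disjoint compact supports in $\Omega_N$, such that

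$$\lambda_N<\lambda_0+1,\qquad Q_{u_N}(h_l)<-c_l\quad\text{for }1\le l\le N.\tag{1.12}$$

*The inductive step.* Choose $\delta<1/(N+1)$ so that $\overline{B_\delta}$ misses the supports of the $h_l$ and every set added or removed so far. Choose $t<\delta/2$ with $\lambda_Nt^p\le1$. Apply lemma 1.5.1 with $\lambda=\lambda_N$ and $B=B(te_n,t/2)$, obtaining $Z$, $v$ and $h$.

Let $\Sigma$ be the union of $Z$ and the segment from its center $y$ to $y-2te_n$. This set lies in $\mathcal W\cap B_\delta$ and meets $G_N$. Segments have zero $2$-capacity since $n\ge3$, and the coefficients of $Q_v$ are bounded on $\operatorname{supp}h$. Multiplying $h$ by a suitable cutoff thus gives a Lipschitz function $h_{N+1}$, compactly supported in $B\setminus\Gamma\Sigma$, with $Q_v(h_{N+1})<0$.

Choose a smooth connected open set $T\supset\Sigma$ with $\overline T\subset\mathcal W\cap B_\delta$, such that $\Gamma\overline T$ misses $\operatorname{supp}h_{N+1}$. Choose a closed ball $Z'\subset T\cap G_N$. Let $w$ equal $1$ on $Z'$, vanish outside $T$, and be $p$-harmonic in $T\setminus Z'$. On the connected set

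$$G=G_N\cup T\cup(B\cap\mathcal W)$$

define

$$U=\max\{u_N,\ \epsilon w,\ \epsilon'v\}.$$

Take $\epsilon$ so small that $u_N>\epsilon w$ on $Z'$. Then take $\epsilon'$ so small that $\epsilon w>\epsilon'v$ on $Z$.

The three functions are continuous in $G$, and $U\in W_0^{1,p}(G)$ is positive. Any of the three that attains the maximum at a point is a positive $C^1$ subsolution of (1.5) near that point. Hence $U$ is a locally Lipschitz subsolution. Outside $\overline T$ it is locally equal to $u_N$ or to $\epsilon'v$, so it solves (1.5) there. Lemma 1.5.2 applies, with $\operatorname{supp}\alpha\subset\overline T$. Put

$$\Omega_{N+1}=(\Omega_N\cup\Gamma T\cup B)\setminus\Gamma K_j .$$

For large $j$, the holes lie in $B_\delta$ and stay away from the origin and from the supports of $h_1,\dots,h_{N+1}$.

Let $j\to\infty$. By (R1), the odd eigenfunctions of these sets converge in $C^1$ on each support. The limit is $u_N/\|U\|_p$ on the first $N$ supports and $\epsilon'v/\|U\|_p$ on the last. Also $\|U\|_p\to1$ as $\epsilon,\epsilon'\to0$. So, for small $\epsilon,\epsilon'$ and then large $j$, (1.12) holds at stage $N+1$ with some $c_{N+1}>0$.

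*The limit.* Let $\Omega$ consist of the points that lie in $\Omega_N$ for all large $N$. It is obtained from a connected open set by deleting a locally finite family of disjoint closed balls. Hence it is open and connected. Outside any neighborhood of the origin it agrees with $\Omega_N$ for large $N$.

Along a subsequence, $\lambda_N\to\lambda$, and $u_N\to u\ne0$ weakly in $W^{1,p}(\mathbb R^n)$, strongly in $L^p$, and in $C^1_{\rm loc}(\Omega)$. The limit solves (1.5) in $\Omega$. Moreover $\zeta u\in W_0^{1,p}(\Omega)$ whenever $\zeta$ is smooth and vanishes near the origin. A point has zero $p$-capacity, so $u\in W_0^{1,p}(\Omega)$.

Finally, $Q_u(h_l)\le-c_l$ for every $l$. The supports are disjoint, so $i(u)=\infty$. □

## 1.6 BOUNDS ON THE EIGENVALUE IN TERMS OF THE INDEX

Now let $b=1$, with $p>2$ arbitrary. Bounds on solutions in terms of their Morse indices go back to Bahri and Lions, 1992, for superlinear equations. Here a ball with no negative direction will be shown to carry little of the surrounding energy. A Rellich identity then prevents the energy from concentrating in a few balls.

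Dilate by $R=\lambda^{1/p}$, so that $u$ solves $-\Delta_pu=|u|^{p-2}u$ in $\Omega_R=R\Omega$. Put

$$E(S)=\int_S(s^p+|u|^p),\qquad E=E(\Omega_R)=2\int|u|^p .$$

**Lemma 1.6.1** *Let $B_{3L}\subset\Omega_R$ be a ball on which $Q_u$ is nonnegative, that is, $Q_u\ge0$ on $W_0^{1,p}(B_{3L})$. Then $E(B_L)\le CL^{-1}E(B_{3L})$, where $C=C(n,p)$.*

PROOF: Center the ball at the origin and write $Q=Q_u$. For smooth $\phi$ and Lipschitz $g$ with compact supports, the equation gives

$$Q(\phi u,g)=\int uA\nabla\phi\cdot\nabla g-(p-1)\int g\,\sigma\cdot\nabla\phi .\tag{1.13}$$

In particular, $Q(\phi u)=\int u^2A\nabla\phi\cdot\nabla\phi$.

Choose a cutoff $\psi\in C_c^\infty(B_{2L})$ equal to $1$ on $B_L$, and functions $\phi_j\in C_c^\infty(B_{3L})$ equal to $x_j/L$ on $B_{2L}$. All their gradients may be taken to be at most $C/L$. Let

$$z_j=\operatorname{sgn}(\partial_ju)\,(|\partial_ju|-\epsilon)_+ .$$

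By Schauder theory, $u$ is $C^2$ on $\{s>0\}$, so $z_j$ is locally Lipschitz. Differentiate the equation in $x_j$ and test with $\psi^2z_j$. This yields

$$Q(\psi z_j)=\int z_j^2\,A\nabla\psi\cdot\nabla\psi+(p-1)\int|u|^{p-2}\psi^2z_j(\partial_ju-z_j),$$

and the last term is $O(\epsilon)$.

The $j$-th component of $A\nabla z_j$ is $1_{\{|\partial_ju|>\epsilon\}}\partial_j\sigma_j$. By (R2), it converges to $\partial_j\sigma_j$ in $L^2_{\rm loc}$, because $\nabla\sigma_j=0$ a.e. on $\{\sigma_j=0\}$. Since $\operatorname{div}\sigma=-|u|^{p-2}u$, (1.13) gives

$$\lim_{\epsilon\to0}L\sum_jQ(\phi_ju,\psi z_j)=-\int\psi\big(|u|^p+(p-1)s^p\big)+(p-1)\int u\,\sigma\cdot\nabla\psi .$$

Consequently,

$$0\le\lim_{\epsilon\to0}\sum_jQ(\phi_ju+\psi z_j)\le-\frac2LE(B_L)+\frac C{L^2}E(B_{3L}).\qquad\square$$

**Corollary 1.6.2** *On a cube, with $b=1$ and $p>2$, there is a sequence of eigenfunctions with $\lambda\to\infty$ and $i(u)\ge c\lambda^{n/p}$. So the exponent in theorem 1.4.2 is optimal.*

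PROOF: Extend the first eigenfunction of the unit cube to $\mathbb R^n$ by odd reflections, and call the result $\varphi$. For $j\in\mathbb N$, the function $\varphi(jx)$ is an eigenfunction whose eigenvalue is proportional to $j^p$. After dilation by $R$, these are all restrictions of one periodic function. Hence $E(B_L)\ge c_nE(B_{3L})$ for all large $L$, whenever $B_{3L}\subset\Omega_R$. By lemma 1.6.1, for one fixed $L$, every such ball supports a negative direction. For large $R$ there are at least $cR^n$ disjoint balls of this kind. □

The next lemma uses Morawetz multipliers, as Perthame and Vega, 1999 did for the linear Helmholtz equation. From here on, constants depend on $n$, $p$ and $\Omega$.

**Lemma 1.6.3** *Assume $\partial\Omega$ is smooth, and let $d$ denote the distance to $\partial\Omega_R$. There are constants $r_0$ and $C$ such that, for large $R$,*

*(i) $E(B_r)\le CrE/R$ for every ball of radius $r\ge r_0$, and*

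*(ii) $\int_{\{d<r\}}|u|^p\le Cr^pE/\sqrt R$ for $0<r\le\sqrt R$.*

PROOF: By (R1), $u\in C^1(\overline{\Omega_R})$. The Pucci-Serrin identity holds for such solutions (Degiovanni, Musesti and Squassina, 2003). For a smooth vector field $X$ and outer normal $\mathbf n$, it reads

$$\int s^{p-2}DX\,\nabla u\cdot\nabla u=\frac{p-1}p\int_{\partial\Omega_R}s^p\,X\cdot\mathbf n+\frac1p\int(s^p-|u|^p)\operatorname{div}X .$$

Take $X=X_0(x/R)$, where $X_0$ extends the normal of $\partial\Omega$. This shows that $\int_{\partial\Omega_R}s^p\le CE/R$. Testing the equation with $u\operatorname{div}X$ shows that the last integral equals $-\int u\,\sigma\cdot\nabla\operatorname{div}X$. Hence, whenever $|X|\le1$,

$$\int s^{p-2}DX\,\nabla u\cdot\nabla u\le\frac{CE}R+\int|\nabla\operatorname{div}X|\,(s^p+|u|^p).\tag{1.14}$$

(i) Center the balls at the origin, and let $M=\sup_{r\ge r_0}E(B_r)/r$. For $r\ge r_0$ take $X=x/\sqrt{r^2+|x|^2}$. Then $DX\ge0$ everywhere, $DX\ge(c/r)I$ on $B_{2r}$, and $|\nabla\operatorname{div}X|\le C/(r^2+|x|^2)$. Summing over dyadic annuli in (1.14) gives

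$$\int_{B_{2r}}s^p\le CrE/R+CM .$$

Testing the equation with $u$ times a cutoff gives $\int_{B_r}|u|^p\le\int_{B_{2r}}s^p+CE(B_{2r})/r$. Thus $M\le CE/R+CM/r_0$, and (i) follows when $r_0$ is large.

(ii) Let $f:[0,\infty)\to[0,1]$ be smooth and nonincreasing, with $f'=-\frac12$ on $[0,1]$ and $f=0$ on $[3,\infty)$. Take $X=-f(d/\sqrt R)\nabla d$. On its support, $|D^2d|\le C/R$ and $|\nabla\operatorname{div}X|\le C/R$. So (1.14) gives

$$\int_{\{d<\sqrt R\}}|\nabla u\cdot\nabla d|^p\le\int_{\{d<\sqrt R\}}s^{p-2}(\nabla u\cdot\nabla d)^2\le CE/\sqrt R .$$

Poincaré's inequality along the normals to the boundary completes the proof. □

**Theorem 1.6.4** *Assume (E1) holds, $\partial\Omega$ is smooth and $b=1$. Then every eigenfunction of (1.1) obeys $\lambda\le C(1+i(u))^p$. If also $p>n$, then*

$$c\,i(u)^{p/n}\le\lambda\le C\,(1+i(u))^p.\tag{1.15}$$

*The positive constants $c$ and $C$ depend only on $n$, $p$ and $\Omega$.*

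PROOF: We may assume that $i(u)$ is finite and that $R$ is large. Let $L\ge r_0$. Cover $\Omega_R$ by balls $B(x,L)$ with centers in the lattice $(L/\sqrt n)\mathbb Z^n$. Each tripled ball meets at most $C_n$ other tripled balls. The centers fall into three classes.

- If $B(x,3L)\not\subset\Omega_R$, then $B(x,L)\cap\Omega_R\subset\{d<4L\}$, and lemma 1.6.3(ii) applies.
- If $B(x,3L)\subset\Omega_R$ and $Q_u$ is nonnegative on this ball, then lemma 1.6.1 applies.
- Otherwise $B(x,3L)$ supports a negative direction. At most $i(u)$ such balls can be disjoint, so there are at most $Ci(u)$ of them. Lemma 1.6.3(i) applies to each $B(x,L)$.

Adding the three contributions gives

$$\frac E2=\int|u|^p\le\frac{CL^pE}{\sqrt R}+\frac{CE}L+\frac{C\,i(u)\,LE}R .$$

Fix $L$ large. Then $i(u)\ge cR=c\lambda^{1/p}$ for all large $R$. The other inequality in (1.15) is theorem 1.4.2. □

For $p>n$, constant weight and a smooth domain, the index of an arbitrary eigenfunction therefore determines its eigenvalue within the bounds (1.15). Three questions are not settled here. The first is whether the exponent $p$ on the right of (1.15) can be lowered to $p/n$. The second is whether an infinite index can occur on a smooth domain when $2<p\le n$; the domain in theorem 1.5.3 is not smooth. The third is whether the index bound of theorem 1.4.2 extends to weights that vanish or change sign.
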